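# A short convergence proof for inertial dynamics with implicit Newton-like damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, we consider the equation
$$\ddot x+\gamma\dot x+A(x+\beta_f\dot x)+B(x+\beta_b\dot x)=0,$$
where $A$ is monotone and Lipschitz continuous on bounded sets, $B$ is $\lambda$-cocoercive, and $A+B$ has a zero. The parameters satisfy $\gamma>0$, $\gamma\beta_f>1$ and $4\lambda(\gamma\beta_f-1)>(\beta_b-\beta_f)^2$. When $A$ is the gradient of a convex function, Adly, Attouch and Vo proved weak convergence of the trajectories to zeros of $A+B$, together with strong limits and six integral estimates. We obtain all these conclusions from one quadratic energy inequality, applied first to the trajectory and then to its velocity. The proof has no parameter to tune and does not require $A$ to be a gradient. It also shows that the velocity and the residual are $o(1/\sqrt t)$. For cocoercive $A$, and under their step size restriction, we include a condensed proof of their theorem on the associated splitting algorithm.

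## 1 Introduction

An inertial system can be damped by evaluating the driving operator slightly ahead of the current position, at $x+\beta\dot x$. This device is known as implicit Hessian-driven, or Newton-like, damping [3, 14]. Adly, Attouch and Vo [2] applied it to the equation $\nabla f(x)+B(x)=0$, with $f$ convex and $B$ cocoercive. Their main result [2, Theorem 4.1] gives an explicit condition on the damping parameters under which every trajectory converges weakly to a solution.

Their proof, which is the only earlier one we know of, relies on the potential $f$. The Lyapunov function contains a Bregman distance whose purpose is to control the gradient. This creates cross terms, which are absorbed by solving four inequalities in three auxiliary parameters. A second function and a second-order differential inequality then give the convergence of the trajectory.

We show that the gradient need not be estimated directly. A purely quadratic energy controls the velocity and the cocoercive term. The differentiated equation has the same structure as the original one, so the same inequality controls the acceleration. The gradient is then the only term left in the equation, and its estimate follows by subtraction. Since $f$ never appears, $\nabla f$ can be replaced by any monotone operator that is Lipschitz continuous on bounded sets.

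Section 2 fixes the assumptions and discusses earlier work, and Section 3 recalls the notion of solution. Section 4 contains the complete proof of the main theorem and compares it with that of [2]. Section 5 treats the discrete result [2, Theorem 5.1].

## 2 Problem statement and related works

### 2.1 General presentation

Let $\mathcal H$ be a real Hilbert space. We study the system
$$\ddot x(t)+\gamma\dot x(t)+A\big(x(t)+\beta_f\dot x(t)\big)+B\big(x(t)+\beta_b\dot x(t)\big)=0,\qquad t\ge0, \tag{2.1}$$
under the following standing assumptions.

- **(A1)** $A:\mathcal H\to\mathcal H$ is monotone and Lipschitz continuous on bounded sets.
- **(A2)** $B:\mathcal H\to\mathcal H$ is $\lambda$-cocoercive for some $\lambda>0$, that is, $\langle Ba-Bb,a-b\rangle\ge\lambda\|Ba-Bb\|^2$ for all $a,b\in\mathcal H$. In particular, $B$ is $1/\lambda$-Lipschitz continuous.
- **(A3)** $S:=(A+B)^{-1}(0)$ is nonempty.
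- **(A4)** $\gamma>0$, $\beta_f>0$ and $\beta_b\in\mathbb R$ satisfy
$$\delta:=\gamma\beta_f-1>0,\qquad 4\lambda\delta>(\beta_b-\beta_f)^2.$$

The system (iDINAM) of [2] is the case $A=\nabla f$, where $f$ is a convex $\mathcal C^1$ function whose gradient is Lipschitz continuous on bounded sets. Assumption (A4) is condition (4.2) of that paper. It says that the symmetric matrix with diagonal entries $\delta,\lambda$ and off-diagonal entry $(\beta_f-\beta_b)/2$ is positive definite. If $c>0$ is its smallest eigenvalue, then for all $a,b\in\mathcal H$,
$$q(a,b):=\delta\|a\|^2+(\beta_f-\beta_b)\langle a,b\rangle+\lambda\|b\|^2\ \ge\ c\big(\|a\|^2+\|b\|^2\big). \tag{2.2}$$

### 2.2 Related works

#### 2.2.1 Potential case

For $A=\nabla f$ and $B=0$, implicit damping was studied by Muehlebach and Jordan [14] and by Alecsa, László and Pinţa [3]. For suitably related time-dependent coefficients, Attouch, Boţ and Nguyen [6] reduce the system to steepest descent by time scaling and averaging.

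#### 2.2.2 Nonpotential case

Attouch and Maingé [8] treated $A=\nabla f$ with $\beta_f=\beta_b=0$, under the condition $\lambda\gamma^2>1$. Explicit Newton-like corrections were added in [1]. For explicit corrections with operators that are merely monotone, see [5, 11]. A different implicit system, designed for comonotone inclusions, is studied in [16].

#### 2.2.3 Origin of the ingredients

The energy used below is not new. It is the Lyapunov function of [2, (4.1)] without its Bregman term, and its discrete version is used in [2, Section 5]. The same quadratic expression appears in the primal-dual analysis of Attouch, Chbani, Fadili and Riahi [7], where extrapolation cancels a skew-symmetric coupling. In the language of control theory, Lemma 4.1 is a passivity inequality; see [12] for such arguments in monotone games.

Estimating the velocity by comparing a solution with its time translates is classical for first-order monotone flows [10, Chapter III]. Lemma 4.2 combines the arguments of Minty [13] and Opial [15]. Our contribution is the observation that the velocity estimate carries over to (2.1) and replaces every use of the potential.

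## 3 Solutions of the Cauchy problem

As in [2], a *solution trajectory* is a function $x:[0,+\infty[\,\to\mathcal H$ such that $x$ and $\dot x$ are locally absolutely continuous and (2.1) holds almost everywhere. We use the standard fact that a locally absolutely continuous function with values in $\mathcal H$ is differentiable almost everywhere and is a primitive of its derivative [10, Appendix].

The convergence theorem concerns a given trajectory. Existence for all Cauchy data is checked in Remark 4.1.

## 4 Asymptotic convergence properties

We write $L^2$ for $L^2([0,+\infty[\,;\mathcal H)$.

### 4.1 Preliminary results

**Lemma 4.1.** *Let $u,U,V:[0,+\infty[\,\to\mathcal H$ be measurable, with $u$ and $\dot u$ locally absolutely continuous. Suppose that, almost everywhere,*
$$\ddot u+\gamma\dot u+U+V=0,\qquad \langle U,u+\beta_f\dot u\rangle\ge0,\qquad \langle V,u+\beta_b\dot u\rangle\ge\lambda\|V\|^2. \tag{4.1}$$
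*Then $\mathcal E_u:=\frac12\|u+\beta_f\dot u\|^2+\frac\delta2\|u\|^2$ is nonincreasing, and $\dot u,V\in L^2$.*

*Proof.* The derivative of $u+\beta_f\dot u$ is $-\delta\dot u-\beta_f(U+V)$. Hence, almost everywhere,
$$\dot{\mathcal E}_u=-\beta_f\Big(\delta\|\dot u\|^2+\langle U+V,u+\beta_f\dot u\rangle\Big)\le-\beta_f\,q(\dot u,V). \tag{4.2}$$
Integrate, using (2.2) and $\mathcal E_u\ge0$. ∎

The second lemma is classical. We prove it so that the whole argument is on the page. The variable $t$ may be real or integer.

**Lemma 4.2.** *Suppose that $(A+B)x(t)\to0$ strongly as $t\to+\infty$, and that $\|x(t)-p\|$ has a finite limit for every $p\in S$. Then $x(t)$ converges weakly to a point of $S$.*

*Proof.* Put $T=A+B$. Since $x(t)$ is bounded for large $t$, it suffices to show that its weak sequential cluster points lie in $S$ and coincide.

Let $x(t_n)\rightharpoonup\bar x$ with $t_n\to+\infty$. For every $w\in\mathcal H$,
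$$\langle Tw,w-\bar x\rangle=\lim_n\,\langle Tw-Tx(t_n),w-x(t_n)\rangle\ge0.$$
Take $w=\bar x-sT\bar x$, divide by $s$, and let $s\downarrow0$. This gives $T\bar x=0$.

If $\tilde x$ is another cluster point, then $\|x(t)-\bar x\|^2-\|x(t)-\tilde x\|^2$ converges, and hence so does $\langle x(t),\bar x-\tilde x\rangle$. Its limit equals both $\langle\bar x,\bar x-\tilde x\rangle$ and $\langle\tilde x,\bar x-\tilde x\rangle$, so $\bar x=\tilde x$. ∎

### 4.2 Main result

Taking $A=\nabla f$ in the following statement gives [2, Theorem 4.1] in full.

**Theorem 4.1.** *Assume (A1)–(A4). Let $x$ be a solution trajectory of (2.1), let $p\in S$, and set*
$$X:=A(x+\beta_f\dot x)-Ap,\qquad Y:=B(x+\beta_b\dot x)-Bp.$$

(i) *(convergence) As $t\to+\infty$, $x(t)$ converges weakly to a point of $S$, and*
$$\|\dot x(t)\|\to0,\qquad \|Ax(t)-Ap\|\to0,\qquad \|Bx(t)-Bp\|\to0.$$
*The vectors $Ap$ and $Bp$ do not depend on $p\in S$.*

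(ii) *(integral estimates) The six functions $\dot x,\ \ddot x,\ X,\ Y,\ \dot X,\ \dot Y$ belong to $L^2$.*

*Proof.* Put $y=x+\beta_f\dot x$ and $z=x+\beta_b\dot x$. Since $Ap+Bp=0$, equation (2.1) reads
$$\ddot x+\gamma\dot x+X+Y=0. \tag{4.3}$$

**The trajectory.** By (4.3), (A1) and (A2), the triple $(x-p,X,Y)$ satisfies (4.1). Lemma 4.1 shows that $\dot x,Y\in L^2$ and that $\mathcal E_{x-p}$ is nonincreasing. Thus $x$ and $y$ are bounded, and so are $\dot x$ and $z$. Let $L$ be a Lipschitz constant for $A$ and $B$ on a ball containing the ranges of $x$, $y$ and $z$.

**The velocity.** The functions $X$ and $Y$ are locally absolutely continuous, because $y$ and $z$ are. By (4.3), so is $\ddot x$, and (4.3) can be differentiated almost everywhere. Write the monotonicity inequality at $y(t+s),y(t)$ and the cocoercivity inequality at $z(t+s),z(t)$. Dividing by $s^2$ and letting $s\to0$ gives, almost everywhere,
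$$\langle\dot X,\dot x+\beta_f\ddot x\rangle\ge0,\qquad \langle\dot Y,\dot x+\beta_b\ddot x\rangle\ge\lambda\|\dot Y\|^2.$$
So the triple $(\dot x,\dot X,\dot Y)$ also satisfies (4.1), and Lemma 4.1 gives $\ddot x,\dot Y\in L^2$. Now $X\in L^2$ by (4.3), and $\dot X\in L^2$ because $\|\dot X\|\le L\|\dot x+\beta_f\ddot x\|$. This proves (ii).

**Convergence.** Let $w$ be one of $\dot x,X,Y$. By (ii), both $\|w\|^2$ and its derivative $2\langle w,\dot w\rangle$ are integrable. Hence $\|w\|^2$ has a limit, which must be $0$. Consequently,
$$\|Ax-Ap\|\le\|X\|+L\beta_f\|\dot x\|\to0,\qquad \|Bx-Bp\|\le\|Y\|+L|\beta_b|\,\|\dot x\|\to0.$$
As $p\in S$ was arbitrary, uniqueness of limits shows that $Ap$ and $Bp$ do not depend on $p$. Moreover, $(A+B)x(t)\to0$.

Finally, $\mathcal E_{x-p}$ converges, $x$ is bounded and $\dot x\to0$. Therefore $\frac{1+\delta}2\|x-p\|^2$ converges to the same limit as $\mathcal E_{x-p}$, for every $p\in S$. Lemma 4.2 completes the proof. ∎

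The second application of Lemma 4.1 also yields a pointwise rate.

**Corollary 4.1.** *Under (A1)–(A4), every solution trajectory of (2.1) satisfies*
$$\|\dot x(t)\|+\|\ddot x(t)\|+\|(A+B)x(t)\|=o(1/\sqrt t)\qquad\text{as }t\to+\infty.$$

*Proof.* The function $\mathcal E_{\dot x}=\frac12\|\dot x+\beta_f\ddot x\|^2+\frac\delta2\|\dot x\|^2$ is nonincreasing by Lemma 4.1 and integrable by Theorem 4.1(ii). Hence
$$\tfrac t2\,\mathcal E_{\dot x}(t)\le\int_{t/2}^t\mathcal E_{\dot x}(s)\,ds\to0,$$
which gives the rate for $\dot x$ and $\ddot x$. By (2.1), $\|(A+B)x\|\le\|\ddot x+\gamma\dot x\|+L(\beta_f+|\beta_b|)\|\dot x\|$. ∎

**Remark 4.1.** As a first-order system in $(x,\dot x)$, equation (2.1) has a vector field that is Lipschitz continuous on bounded sets. The Cauchy–Lipschitz theorem gives a unique maximal solution for any initial data. Inequality (4.2), with $u=x-p$, holds on its interval of existence and keeps $(x,\dot x)$ bounded. The solution is therefore global.

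**Remark 4.2.** For $B=0$ and $\beta_b=\beta_f=\beta$, assumption (A4) reduces to $\gamma\beta>1$. In the class (A1), equality cannot be allowed. Take $\mathcal H=\mathbb C\simeq\mathbb R^2$, $Aw=iw$ and $\gamma\beta=1$. Then $x(t)=e^{-i\beta t}$ is a trajectory that does not converge.

### 4.3 Comparison with the original proof

| Step | Proof in [2] | Proof above |
|---|---|---|
| Energy | Quadratic terms and a weighted Bregman distance | Quadratic terms only |
| Dissipation | Two Young inequalities, then four conditions on three parameters | The single line (4.2) |
| $X\in L^2$ | Convexity of $f$ and the parameter tuning | Lemma 4.1 for $\dot x$, then (4.3) |
| Limit of $\lVert x-p\rVert$ | A second function and Alvarez's differential inequality lemma [4] | Read from the energy |
| $Ap$, $Bp$ independent of $p$ | A separate lemma | Uniqueness of limits |

Both proofs use Opial's argument, the weak-strong closedness of a monotone graph, and the fact that $w\to0$ when $w,\dot w\in L^2$. In [2] these three facts are quoted, whereas above they are proved in the form needed.

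## 5 The associated splitting algorithm

For a step size $h>0$, put
$$v_k=\frac{x_k-x_{k-1}}h,\qquad y_k=x_k+\beta_fv_k,\qquad z_k=x_k+\beta_bv_k,$$
and consider the scheme
$$\frac{v_{k+1}-v_k}h+\gamma v_{k+1}+Ay_k+Bz_{k+1}=0,\qquad k\ge1. \tag{5.1}$$
For $A=\nabla f$ and $\beta_b>0$, this is the algorithm (iDINAAM-split) of [2].

The step is explicit in $A$, and we now assume that $A$ is cocoercive. By the Baillon–Haddad theorem [9], if $f$ is convex and $\nabla f$ is $L$-Lipschitz continuous on $\mathcal H$, then $\nabla f$ is $1/L$-cocoercive. The next statement therefore contains [2, Theorem 5.1]. Its proof is a condensed form of the one in [2] and uses no new idea.

**Theorem 5.1.** *Assume (A2)–(A4). Let $A:\mathcal H\to\mathcal H$ be $1/L$-cocoercive, and let $0<h<2/(L\beta_f)$. Then every sequence satisfying (5.1) converges weakly to a point of $S$. For every $p\in S$, the sequences*
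$$\|x_k-x_{k-1}\|,\qquad \|Ax_k-Ap\|,\qquad \|Bx_k-Bp\|$$
*are square summable, and in particular tend to zero.*

*Proof.* Set
$$X_k=Ay_k-Ap,\qquad Y_k=Bz_k-Bp,\qquad E_k=\tfrac12\|y_k-p\|^2+\tfrac\delta2\|x_k-p\|^2.$$
By (5.1),
$$w_k:=y_{k+1}-y_k=-h\delta v_{k+1}-h\beta_f(X_k+Y_{k+1}).$$
We use in turn the identity $\frac12\|a\|^2-\frac12\|b\|^2=\langle a-b,a\rangle-\frac12\|a-b\|^2$, the cocoercivity of $A$ and $B$, and Young's inequality:
$$\begin{aligned}
E_{k+1}-E_k&\le-h\beta_f\Big(\delta\|v_{k+1}\|^2+\langle X_k+Y_{k+1},y_{k+1}-p\rangle\Big)-\tfrac12\|w_k\|^2\\
&\le-h\beta_f\Big(q(v_{k+1},Y_{k+1})+\tfrac1L\|X_k\|^2+\langle X_k,w_k\rangle\Big)-\tfrac12\|w_k\|^2\\
&\le-h\beta_f\Big(q(v_{k+1},Y_{k+1})+\big(\tfrac1L-\tfrac{h\beta_f}2\big)\|X_k\|^2\Big).
\end{aligned}$$
By (2.2), $(E_k)$ converges and $(v_k)$, $(X_k)$, $(Y_k)$ are square summable. Since $A$ and $B$ are Lipschitz continuous, $(Ax_k-Ap)$ and $(Bx_k-Bp)$ are square summable too. In particular, $(A+B)x_k\to0$.

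As $(E_k)$ converges and $v_k\to0$, the sequence $\|x_k-p\|$ converges for every $p\in S$. Lemma 4.2 applies. ∎
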